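\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\hh}{\hat{\mathbf{H}}}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
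\newtheorem{remark}{Remark}

\title{Newton-MR Can Diverge on Logistic Regression,\\ With or Without Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For objectives that are not strongly convex, OverSketched Newton combines sketched Hessians with the Newton-MR line search, which decreases the norm of the gradient. Its convergence guarantee assumes a uniform bound on the pseudo-inverse of the Hessian. Unregularized softmax regression, its motivating application, admits no such bound. We show that the guarantee cannot be extended to this application, even when there are two classes and the minimum is attained.

We first give a logistic regression problem with two features and $n+2$ samples on which exact Newton-MR converges from the origin at a rate independent of $n$. Let the sketch dimension satisfy $m\to\infty$ and $m=o(n/\log^2n)$, and take the largest step that passes the Armijo test. With probability tending to one, Gaussian sketches then drive the loss to infinity, and OverSketch stays away from the minimizer for a number of iterations given by a tower of twos of height $\lfloor\min\{m,n/m\}^{1/5}\rfloor$. The Gaussian result also holds for backtracking when $m=n^{o(1)}$. We then show that exact Hessians do not restore global convergence. For each Armijo parameter in $(0,1/2)$ and each of these step-size rules, we construct a logistic regression problem with three features and a unique minimizer on which exact Newton-MR diverges from the origin.
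\end{abstract}

\section{Introduction}

Sketching reduces the cost of a Newton iteration by compressing a square root of the Hessian before the Hessian is formed. Gupta, Kadhe, Courtade, Mahoney and Ramchandran \cite{osn} used this idea to design OverSketched Newton, a second-order method for serverless platforms. Its sketch \cite{oversketch} consists of independent Count-Sketch blocks. Every block mixes all the samples, so the blocks held by slow workers can be discarded.

For convex objectives that are not strongly convex, the method follows Newton-MR \cite{mr}. It applies the pseudo-inverse of the sketched Hessian to the gradient, and it selects the step by an Armijo test on $\|\nabla f\|^2$. Theorem 3.3 of \cite{osn} proves linear convergence from any starting point. Apart from smoothness and a condition on the range of the Hessian, it requires
\begin{equation}\label{eq:reg}
\sup_{\w\in\R^d}\ \big\|(\nabla^2f(\w))^\dagger\big\|_2<\infty .
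\end{equation}
The application used to illustrate this case in \cite{osn} is unregularized softmax regression, which is also a benchmark for Newton-MR in \cite{mr,lr}. It violates \eqref{eq:reg}, because the curvature contributed by a sample decays exponentially with its margin.

One might expect this gap to be technical. The method performs well in the reported experiments. Moreover, a logistic loss with a unique minimizer has compact sublevel sets, and the bound \eqref{eq:reg} holds on each of them. However, a line search on the gradient norm need not keep the iterates in a sublevel set of the loss. This paper shows that they can escape.

\subsection{Main Contributions}

Our examples are logistic losses with a unique minimizer, and all runs start at the origin. The losses satisfy every assumption on $f$ in \cite[Theorem 3.3]{osn} except \eqref{eq:reg}. Hence that assumption cannot be removed, or even restricted to sublevel sets of $f$.

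The first example gives a nearly linear lower bound on the sketch dimension. It has two features and $n+2$ samples, and exact Newton-MR solves it at a linear rate independent of $n$. In two dimensions, any sketch dimension $m\to\infty$ gives a spectral approximation of the Hessian whose relative error tends to zero in probability. Nevertheless, with the step-size rule of \cite{osn}, the method fails with probability tending to one for every such $m=o(n/\log^2n)$. With OverSketch, it stays away from the minimizer for a tower-type number of iterations (Theorem~\ref{thm:over}). With Gaussian sketches, the loss tends to infinity (Theorem~\ref{thm:gauss}). The exact square root has only $n+2$ rows, so the range of $m$ comes within a factor of about $\log^2n$ of not compressing at all.

The second example shows that Newton-MR can diverge with exact Hessians (Theorem~\ref{thm:exact}). It has three features. The data depend on the Armijo parameter $\beta\in(0,1/2)$ and on the step-size rule, which may be the rule of \cite{osn} or backtracking with any factor. To our knowledge, divergence of Newton-MR on a logistic loss with a minimizer has not been shown before, with either exact or sketched Hessians.

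\subsection{Related Work}

{\bf Newton-MR and Sketched Hessians:}
Newton-MR is due to Roosta, Liu, Xu and Mahoney \cite{mr}. Its analysis was extended to sketches in \cite{osn} and to more general Hessian perturbations by Liu and Roosta \cite{lr}. These analyses assume regularity of the pseudo-inverse, so our examples do not contradict them. Newton Sketch \cite{pw} and a later nonconvex version of Newton-MR \cite{lr2} search on the function value, and our results do not apply to them.

{\bf Failures of Newton's Method:}
When the Hessian is invertible, exact Newton-MR is the classical Newton--Armijo method for the equation $\nabla f=0$. Its standard theory allows failure through a degenerating Jacobian or unbounded iterates \cite{kelley}. Powell \cite{powell} gave a nonlinear system on which line-search Newton iterates converge to a non-solution with singular Jacobian; see also \cite{bmn}. Jarre and Toint \cite{jt} constructed strictly convex functions on which Newton's method fails with a line search on the function value. Frye et al.\ \cite{frye} observed numerically that Newton-MR can stall on neural network losses where the gradient lies close to the kernel of the Hessian. Our iterates also have a substantial gradient component in a direction of vanishing curvature, but our objectives are convex, analytic and coercive, with positive definite Hessians everywhere.

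{\bf Newton's Method for Logistic Regression:}
Newton's method with unit steps is known to be unreliable on logistic likelihoods \cite{bl}, even from the origin \cite{mount}. A line search is the usual remedy. We show that a line search on the gradient norm is not sufficient.

\section{Newton-MR with Sketched Hessians: An Overview}

Let $\ell(t)=\log(1+e^t)$ and $\sigma=\ell'$. A \emph{logistic loss} is a positive multiple of $\sum_i\ell(\ba_i^T\w)$, where $-\ba_i$ is the $i$-th feature vector multiplied by its label in $\{-1,+1\}$. The multiple does not affect the iterates. As in \cite{osn}, the Hessian is factored as $\A^T\A$, where the $i$-th row of $\A$ is the $i$-th feature vector scaled by $\sigma'(\ba_i^T\w)^{1/2}$ and by a common constant.

{\bf Model update:} At iteration $t$, draw a fresh sketch $\bS_t$ and set
\[
\g_t=\nabla f(\w_t),\qquad \hh_t=\A_t^T\bS_t\bS_t^T\A_t,\qquad \p_t=-\hh_t^\dagger\g_t,\qquad \w_{t+1}=\w_t+\alpha_t\p_t .
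\]
Exact Newton-MR is the case $\bS_t=\I$. All arithmetic is exact.

{\bf Step-size rules:} Fix $\beta\in(0,1/2]$. A step $\alpha\in[0,1]$ is \emph{accepted} if
\begin{equation}\label{eq:armijo}
\|\nabla f(\w_t+\alpha\p_t)\|^2\le\|\g_t\|^2+2\alpha\beta\,\p_t^T\hh_t\g_t .
\end{equation}
The right side is at most $\|\g_t\|^2$, and it equals $(1-2\alpha\beta)\|\g_t\|^2$ when $\hh_t$ is invertible. The \emph{maximal rule}, which is Eq.~(6) of \cite{osn}, takes the largest accepted step. \emph{Backtracking} with factor $\tau\in(0,1)$ takes the largest accepted step in $\{1,\tau,\tau^2,\dots\}$, or zero if there is none. We set $\tau=1$ for the maximal rule. Under either rule, if $\bar\alpha\le1$ and all of $[\tau\bar\alpha,\bar\alpha]$ is accepted, then $\alpha_t\ge\tau\bar\alpha$.

{\bf Sketches:} A \emph{Gaussian sketch} has $m$ columns and independent $\mathcal N(0,1/m)$ entries. A Count-Sketch with $b$ columns has independent rows, each containing one random sign in a uniformly random position. After slow blocks are discarded, \emph{OverSketch} is $N^{-1/2}$ times the concatenation of $N$ independent Count-Sketches, so that $m=Nb$. Here the discarded blocks are chosen independently of the sketch. Our results hold for every factorization $m=Nb$.

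\begin{remark}\label{rem:softmax}
Two-class softmax regression has objective $f(\mathbf B\mathbf W)$, where $f$ is a logistic loss, $\mathbf W$ stacks the two weight vectors and $\mathbf B=[\I,-\I]$. With the square root $\A\mathbf B$, the update direction is $-\frac12\mathbf B^T\hh^\dagger\g$ and both sides of \eqref{eq:armijo} are doubled, because $\mathbf B\mathbf B^T=2\I$. Thus $\mathbf B\mathbf W_t$ follows the iteration above, and our examples are also examples for softmax regression.
\end{remark}

\section{Failure of Global Convergence}

\subsection{Sketched Hessians}

Let $n$ be an odd multiple of $3$ and let $1\le\lambda\le\tau n/1000$. Take $n$ samples with feature vector $(1,0)$, two thirds of them labeled $+1$. Add two samples with feature vector $(0,\lambda)$ and opposite labels. Writing $\w=(u,z/\lambda)$, the loss is
\begin{equation}\label{eq:ex}
f(\w)=\frac23\,\ell(-u)+\frac13\,\ell(u)+\frac{\ell(z)+\ell(-z)}{n}.
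\end{equation}
Its unique minimizer is $\w^*=(\log2,0)$, and $\|\nabla f(0)\|=1/6$. The problem is easy for the exact method.

\begin{proposition}\label{prop:easy}
Under either step-size rule, exact Newton-MR applied to \eqref{eq:ex} from $\w_0=0$ satisfies $\|\nabla f(\w_t)\|\le\frac16(1-4\tau/9)^t$.
\end{proposition}
\begin{proof}
The coordinate $z$ remains zero. If $0\le u\le\log2$, concavity of $\sigma$ on $[0,\infty)$ shows that the Newton step stays in this interval, on which $2/9\le\sigma'\le1/4$. A step $\alpha$ therefore multiplies the gradient norm by at most $1-8\alpha/9$. So every $\alpha\le1/2$ is accepted, and $\alpha_t\ge\tau/2$.
\end{proof}

In the next two theorems, $\beta\in(0,1/2]$ and $\tau$ are fixed, $n\to\infty$, and $m$ and $\lambda$ may depend on $n$. Let $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$.

\begin{theorem}[\textbf{Lower bound for OverSketched Newton}]\label{thm:over}
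Apply the method to \eqref{eq:ex} from $\w_0=0$, with OverSketch and the maximal rule. Suppose that $m\to\infty$ and $m=o(n/\log^2n)$. Put $L=\lfloor\min\{m,n/m\}^{1/5}\rfloor$ and $T=\tow(L)$. With probability tending to one,
\[
\|\nabla f(\w_t)\|\ge\frac{\lambda}{2n}\quad\text{for all }t\le T,\qquad\text{and}\qquad f(\w_T)-f(\w^*)\ge T .
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:sketchproof}.
\end{proof}

\begin{theorem}[\textbf{Divergence with Gaussian sketches}]\label{thm:gauss}
Apply the method to \eqref{eq:ex} from $\w_0=0$, with Gaussian sketches and $m\to\infty$. Suppose either that the maximal rule is used and $m=o(n/\log^2n)$, or that backtracking is used and $m=n^{o(1)}$. With probability tending to one,
\[
\|\nabla f(\w_t)\|\ge\frac{\lambda}{2n}\quad\text{for all }t,\qquad\text{and}\qquad\lim_{t\to\infty}f(\w_t)=\infty .
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:sketchproof}.
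\end{proof}

For $\lambda=1$, the data form a $2\times2$ contingency table with one rare category. For $\lambda=\sqrt n$, the Hessian has condition number below $3$ at both the origin and the minimizer. For $\lambda=\tau n/1000$, the lower bound on the gradient norm is a constant fraction of its initial value.

The mechanism is as follows. The sketch mixes the two groups of samples, and the first step moves $z$ by about $\sqrt{n/m}$. Once $|z|\gg\log n$, the rare samples have almost no curvature, and their gradient is almost constant in norm. The direction then has a component of order $e^{|z|}$ in $z$ and a component of order $e^{|z|/2}$, with random sign, in $u$. When that sign points toward $\log2$, the line search accepts a step that moves $u$ appreciably. The same step exponentiates $|z|$, which the gradient norm barely registers.

\subsection{Exact Hessians}

On other data, the method fails even without sketching.

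\begin{theorem}[\textbf{Divergence of exact Newton-MR}]\label{thm:exact}
Fix $\beta\in(0,1/2)$, and fix either the maximal rule or backtracking with any factor $\tau\in(0,1)$. There is a coercive logistic loss $f$ on $\R^3$, with positive definite Hessian everywhere, such that exact Newton-MR satisfies
\[
\inf_t\|\nabla f(\w_t)\|>0\qquad\text{and}\qquad\lim_{t\to\infty}f(\w_t)=\infty
\]
for every $\w_0$ in a neighborhood of the origin.
\end{theorem}
\begin{proof}
See Section~\ref{sec:exactproof}.
\end{proof}

The gradients of such a loss fill the interior of a polytope. In our construction, $\nabla f(\w_t)$ alternates between the vicinities of two opposite facets, at points of nearly equal norm. The small difference between these norms determines the accepted step. We arrange for this difference to decay geometrically. The steps are then summable, while the Newton directions grow fast enough to carry the iterates to infinity.

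\section{Proofs}

We begin with notation and three lemmas for the example \eqref{eq:ex}. Throughout, $n$ is sufficiently large, and implied constants depend at most on $\beta$ and $\tau$. Put
\[
u^*=\log2,\quad y=\sigma(u)-\tfrac23,\quad s=\tanh\tfrac z2,\quad\gamma=\tfrac\lambda n,\quad q=\sqrt2\cosh\tfrac z2,\quad r=\sigma'(u)^{-1/2}.
\]
Then $\nabla f=(y,\gamma s)$ and $1-s^2=2/q^2$. The quantity $\Phi=y^2+\gamma^2s^2$ starts at $1/36$ and never increases. Hence every iterate and every accepted trial point satisfies
\begin{equation}\label{eq:range}
0\le u\le\log5,\qquad\tfrac5{36}\le\sigma'(u)\le\tfrac14,\qquad2\le r\le3 .
\end{equation}

Let the two columns of $\U$ be the normalized indicator vectors of the two groups of samples. Then $\A=\U\boldsymbol\Delta$ with $\boldsymbol\Delta=\diag(1/r,\lambda/(q\sqrt n))$. Thus $\hh=\boldsymbol\Delta\M\boldsymbol\Delta$, where the matrices $\M=\U^T\bS\bS^T\U$ are i.i.d.\ across iterations. If $\K=\M^{-1}$ exists, the update direction in the coordinates $(u,z)$ is
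\begin{equation}\label{eq:dir}
p_u=-K_{11}r^2y-K_{12}\,\frac{rqs}{\sqrt n},\qquad p_z=-K_{22}q^2s-K_{12}\,rqy\sqrt n .
\end{equation}
Call a draw \emph{$P$-bounded} if $\K$ exists, its entries are at most $P$ in absolute value, and $K_{22}\ge1/P$. Call it \emph{$P$-regular} if also $|K_{12}|\ge1/P$.

\begin{lemma}\label{lem:sketch}
Let $4\le m\le n$.
\begin{enumerate}
\item[(a)] For both sketches, $\E\|\M-\I\|_F^2\le6/m$, the law of $M_{12}$ is symmetric, and
$\PP(\sqrt m\,|M_{12}|\le\epsilon)=O(\epsilon+\sqrt{m/n}+1/m)$ for all $\epsilon\ge0$.
\item[(b)] For $P\ge1$, a Gaussian draw fails to be $P$-regular with probability $O(\sqrt{m/P})$.
\item[(c)] An OverSketch draw always has $M_{11}\ge1/n$ and $M_{22}\le2$. It is either singular or $n^5$-bounded, and it fails to be $n^5$-regular with probability $O(\sqrt{m/n}+1/m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For both sketches, expanding the square gives $\E(M_{ij}-\delta_{ij})^2\le(1+\delta_{ij})/m$. Negating the two rows of $\bS$ that belong to the rare samples preserves the law of $\bS$ and negates $M_{12}$.

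For a Gaussian sketch, $\sqrt mM_{12}$ is conditionally $\mathcal N(0,M_{22})$ given $M_{22}$. Since $\E M_{22}^{-1/2}=O(1)$, the probability in question is $O(\epsilon)$. For OverSketch, condition on the two rare rows. Then $N\sqrt{2n}\,M_{12}$ is a sum of $nN$ independent centered variables bounded by $2$, with total variance $V=2nNM_{22}/b$. In particular, $\sqrt mM_{12}$ has conditional variance $M_{22}$. By the Berry--Esseen theorem, its conditional distribution function is within $O(V^{-1/2})$ of that of $\mathcal N(0,M_{22})$. This error is $O(\sqrt{m/n})$ when $M_{22}\ge1/2$, which fails with probability $O(1/m)$.

(b) The inverse Wishart mean gives $\E\tr\K=2m/(m-3)$, and $\E(\tr\M)^2=O(1)$. By Markov's inequality and the Gaussian bound just proved, the inequalities $\tr\K\le P$, $\tr\M\le P^{1/4}$ and $|M_{12}|\ge P^{-1/2}$ hold outside an event of probability $O(\sqrt{m/P})$. They imply regularity, since $K_{22}\ge1/M_{22}$ and $|K_{12}|=|M_{12}|/\det\M$.

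(c) The numbers $nNM_{11}$, $N\sqrt{2n}M_{12}$ and $2NM_{22}$ are integers. Since $n$ is odd, each block has a column that receives an odd number of the frequent samples. Hence $M_{11}\ge1/n$. Also $M_{11}\le n$ and $M_{22}\le2$. If $\M$ is invertible, then $1/(2nN^2)\le\det\M\le2n$. So the entries of $\K$ are at most $2n^4$ in absolute value, and $K_{22}\ge1/2$. If moreover $M_{12}\ne0$, then $|K_{12}|\ge1/(2nN\sqrt{2n})\ge n^{-5}$. Part (a) bounds the probability that $\M$ is singular or $M_{12}=0$.
\end{proof}

In the next two lemmas, primes on $u$, $y$ and $z$ denote values after one iteration.

\begin{lemma}\label{lem:step}
Let $P\ge n$, and consider a point with $\Phi\le1/36$ and $|z|\ge200\log P$.
\begin{enumerate}
\item[(a)] Under the maximal rule, $|z'|\ge|z|/4$ for every $P$-bounded draw and for every singular OverSketch draw.
\item[(b)] Suppose the draw is $P$-regular and $|y|\ge1/P$. Then every accepted step is at most $q^{-0.9}$. Under the maximal rule, $|y'|\ge|y|/4$.
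\item[(c)] If, in addition to the hypotheses of (b), $M_{12}\,yz<0$, then $|z'|\ge e^{|z|/4}$ under either rule.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $e^{|z|/2}\le\sqrt2q$, so $P\le q^{1/99}$ and $|z|=O(\log q)$. For a $P$-bounded draw, \eqref{eq:range} and \eqref{eq:dir} give
\begin{equation}\label{eq:bounded}
|p_u|\le Pq,\qquad|p_z|\ge q^2/(2P),\qquad zp_z<0 .
\end{equation}
For a $P$-regular draw, the second term of $p_u$ dominates. Since $K_{12}=-M_{12}/\det\M$,
\begin{equation}\label{eq:regular}
|p_u|\ge q/P^2,\qquad\sgn p_u=\sgn(M_{12}z).
\end{equation}

(a) For a $P$-bounded draw, let $\bar\alpha$ be the step that moves $z$ to $-z/4$. By \eqref{eq:bounded}, $\bar\alpha\le3P|z|/q^2\le1/q$ and $\bar\alpha|p_u|\le q^{-0.9}$. This step increases $y^2$ by at most $q^{-0.9}$. It decreases $\gamma^2s^2$ by
\[
\gamma^2\big(\cosh^{-2}(z/8)-2q^{-2}\big)\ge P^{-2}\big(e^{-|z|/4}-2q^{-2}\big)\ge q^{-0.6}.
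\]
The test \eqref{eq:armijo} asks for a decrease of $2\beta\bar\alpha\Phi\le1/q$, so $\bar\alpha$ is accepted. The maximal step is at least $\bar\alpha$ and moves $z$ to $-z/4$ or beyond.

For a singular OverSketch draw, $\hh=\mathbf h\mathbf h^T$, where $\|\mathbf h\|\ge1/(3\sqrt n)$ and $|h_2|\le\sqrt n/q$ by Lemma~\ref{lem:sketch}(c). Hence $|p_z|\le\lambda|h_2|\,\|\nabla f\|/\|\mathbf h\|^3\le5n^3/q\le1$, and $|z'|\ge|z|-1$.

(b) By \eqref{eq:range}, an accepted step moves $u$ by less than $2$. So \eqref{eq:regular} gives $\alpha\le2P^2/q\le q^{-0.9}$. In particular, the maximal step is less than $1$, and by continuity it satisfies \eqref{eq:armijo} with equality. Therefore
\[
(y')^2\ge(1-2\alpha\beta)\Phi-\gamma^2\ge y^2-q^{-0.9}-2q^{-2}\ge y^2/16 .
\]

(c) By \eqref{eq:regular}, $p_u$ points from $u$ toward $u^*$. Let $\bar\alpha=|u-u^*|/|p_u|$, so that $\bar\alpha\le q^{-0.9}$. By \eqref{eq:range}, $|u-u^*|\ge4|y|$, and any step in $[\tau\bar\alpha,\bar\alpha]$ multiplies $|y|$ by at most $1-\tau/2$. Such a step decreases $y^2$ by at least $\tau/(2P^2)$ and increases $\gamma^2s^2$ by at most $2/q^2$. The required decrease is at most $q^{-0.9}$, so the step is accepted. The chosen step is therefore at least $\tau\bar\alpha\ge4\tau/(P^2q)$, and
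\[
|z'|\ge\tau\bar\alpha|p_z|-|z|\ge2\tau q/P^3-|z|\ge e^{|z|/4}.\qedhere
\]
\end{proof}

Backtracking could land close to $z=0$ or $u=u^*$ by accident. For Gaussian sketches this is unlikely.

\begin{lemma}\label{lem:land}
Use a Gaussian sketch and backtracking at a point with $\Phi\le1/36$. For $0<\epsilon\le1/4$, the probability that $|z'|<\epsilon|z|$ or $|y'|<\epsilon|y|$ is $O(\epsilon\sqrt m)$.
\end{lemma}
\begin{proof}
By \eqref{eq:range}, $|y'|<\epsilon|y|$ implies $|u'-u^*|<2\epsilon|u-u^*|$. It suffices to bound the probability that $|\zeta'|<2\epsilon|\zeta|$, where $\zeta$ is $z$ or $u-u^*$.

The norm and direction of a Gaussian matrix are independent, so $\rho=\tr\M$ is independent of $\M/\rho$. Condition on $\M/\rho$. Then $\zeta'=\zeta$, or $\zeta'=\zeta+\tau^i\bar p/\rho$ for some integer $i$, where $\bar p$ is fixed. The event requires $\tau^i|\bar p|/(\rho|\zeta|)\in(1-2\epsilon,1+2\epsilon)$ for some $i$. This confines $\log\rho$ to a family of intervals of length $O(\epsilon)$ with period $\omega=\log(1/\tau)$. Since $m\rho\sim\chi^2_{2m}$, the density $\psi$ of $\log\rho$ is unimodal with maximum $m^me^{-m}/\Gamma(m)=O(\sqrt m)$. Hence $\sum_i\psi(x+i\omega)\le2\max\psi+1/\omega=O(\sqrt m)$ for every $x$. Integrating over one interval proves the claim.
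\end{proof}

\subsection{Proof of Theorems \ref{thm:over} and \ref{thm:gauss}}\label{sec:sketchproof}

{\bf The first iteration.}
At the origin, \eqref{eq:dir} gives $p_u=2K_{11}/3$ and $p_z=K_{12}\sqrt{2n}/3$. By Lemma~\ref{lem:sketch}(a), with probability tending to one, $\M$ is invertible, $|K_{11}-1|\le0.01$ and $\det\M\le2$. Then $p_u\le0.674<u^*$. Since $\sigma'\ge2/9$ on $[0,u^*]$, a step $\alpha\in[\tau/2,1/2]$ gives
\[
\Phi\le\frac{(1-0.88\alpha)^2}{36}+\gamma^2\le\frac{1-\alpha}{36},
\]
where we used $\gamma\le\tau/1000$. So $\alpha_0\in[\tau/2,1]$, and
\begin{equation}\label{eq:first}
|y_1|\ge\tfrac29(u^*-0.674)\ge\tfrac1{250},\qquad|z_1|\ge\tfrac\tau9|M_{12}|\sqrt n .
\end{equation}
By Lemma~\ref{lem:sketch}(a), $|z_1|/\log n\to\infty$ in probability if $m=o(n/\log^2n)$. If $m=n^{o(1)}$, then $|z_1|\ge n^{1/3}$ with probability tending to one.

{\bf Three events.}
Let $\kappa=4$ for the maximal rule and $\kappa=m$ for backtracking. In both cases $\kappa=n^{o(1)}$. For $t\ge1$, put
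\[
\epsilon_t=\frac1{\kappa t^2},\qquad P_t=n^{5t^2}.
\]
Call iteration $t\ge1$ \emph{downhill} if its draw satisfies $M_{12}\sgn(y_tz_t)\le0$. By symmetry, this has probability at least $1/2$ given the past. Let $t_1<t_2<\cdots$ be the downhill iterations, and let $t_0=0$. Fix an integer $J\ge1$ and put $T_j=j(J+j)$. Let $T_*=\infty$ for Gaussian sketches and $T_*=T_{L+3}$ for OverSketch. Consider the following events.
\begin{enumerate}
\item[(E1)] The bounds \eqref{eq:first} hold, and $|z_1|\,\epsilon_{J+1}^J\ge200\log P_{J+1}$.
\item[(E2)] $t_j-t_{j-1}\le J+j$ for all $j\ge1$. In particular, $t_j\le T_j$.
\item[(E3)] For every iteration $1\le t\le T_*$, the draw is $P_t$-regular. Under backtracking, moreover,
\begin{equation}\label{eq:loss}
|z_{t+1}|\ge\epsilon_t|z_t|\qquad\text{and}\qquad|y_{t+1}|\ge\epsilon_t|y_t| .
\end{equation}
\end{enumerate}
By the analysis of the first iteration, (E1) has probability $1-o(1)$. Event (E2) fails with probability at most $\sum_{j\ge1}2^{-J-j}=2^{-J}$. For Gaussian sketches, Lemmas~\ref{lem:sketch}(b) and~\ref{lem:land} bound the failure probability of (E3) by $O(\sum_t\sqrt{m/P_t}+m^{-1/2})=o(1)$. For OverSketch, Lemma~\ref{lem:sketch}(c) bounds it by $O(T_{L+3}(\sqrt{m/n}+1/m))$, which is $o(1)$ by the choice of $L$. Since $J$ is arbitrary, it suffices to prove the conclusions on these three events for all large $n$.

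{\bf Growth of $|z_t|$.}
Suppose that \eqref{eq:loss} holds at iterations $1,\dots,t-1$, where $t\le T_*$. Then $|y_t|\ge\frac1{250}(\kappa t^2)^{-(t-1)}\ge1/P_t$. Suppose also that
\begin{equation}\label{eq:deep}
|z_t|\ge200\log P_t .
\end{equation}
Then Lemma~\ref{lem:step} applies with $P=P_t$. Hence \eqref{eq:loss} holds at iteration $t$, by parts (a) and (b) for the maximal rule and by (E3) for backtracking. If $t$ is downhill, part (c) gives $|z_{t+1}|\ge e^{|z_t|/4}$. The induction on $t$ therefore continues as long as \eqref{eq:deep} holds.

For $t\le t_1\le J+1$, \eqref{eq:deep} follows from (E1) and the earlier instances of \eqref{eq:loss}. In particular, $|z_{t_1+1}|\ge n$. Define $Y_1=n$ and $Y_{j+1}=\exp(\sqrt{Y_j})$. For large $n$, induction on $j$ gives
\begin{equation}\label{eq:Y}
Y_j\ge n^{j^3}\qquad\text{and}\qquad Y_j\ge16\tow(j)^2 .
\end{equation}
Suppose that $|z_{t_j+1}|\ge Y_j$ and $T_{j+1}\le T_*$. At most $J+j$ iterations lie strictly between $t_j$ and $t_{j+1}$. As $n\to\infty$, both $(J+j)\log(\kappa T_{j+1}^2)$ and $\log(200\log P_{T_{j+1}})$ are $o(j^3\log n)$, uniformly in $j\ge1$. So, successively for $t_j<t\le t_{j+1}$,
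\[
|z_t|\ge Y_j(\kappa T_{j+1}^2)^{-(J+j)}\ge Y_j^{3/4}\ge\max\big\{4\sqrt{Y_j},\,200\log P_t\big\}.
\]
This verifies \eqref{eq:deep} up to $t_{j+1}$ and gives $|z_{t_{j+1}+1}|\ge Y_{j+1}$.

{\bf Conclusion.}
We have $f(\w)-f(\w^*)\ge(|z|-2)/n$, and $\|\nabla f(\w)\|\ge\gamma/2$ whenever $|z|\ge2$. For Gaussian sketches, \eqref{eq:deep} holds for all $t\ge1$. This proves Theorem~\ref{thm:gauss}.

For OverSketch, \eqref{eq:deep} holds up to $t_{L+3}$, and the next iterate has $|z|\ge Y:=Y_{L+3}$. From then on, Lemma~\ref{lem:sketch}(c) and Lemma~\ref{lem:step}(a), with $P=n^5$, show that \emph{every} draw gives $|z'|\ge|z|/4$ as long as $|z|\ge1000\log n$. By \eqref{eq:Y}, $Y\ge n^{27}$ and $Y\ge16^T$. Hence $|z|\ge4^{-T}Y\ge\sqrt Y$ during the next $T$ iterations. For large $n$ we have $t_{L+3}<T$, so $f(\w_T)-f(\w^*)\ge(\sqrt Y-2)/n\ge Y^{1/4}\ge T$. This proves Theorem~\ref{thm:over}.\qed

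\begin{remark}
The distributed line search of \cite[Section 3.2]{osn} tries only powers of $1/4$ down to $4^{-5}$. Take $\tau=1/4$, $m\to\infty$ and $m=o(n/\log^2n)$, with either sketch. The analysis of the first iteration is unchanged. By Lemmas~\ref{lem:sketch} and~\ref{lem:step}(b), with probability tending to one, none of these candidates is accepted at the second iteration.
\end{remark}

\subsection{Proof of Theorem \ref{thm:exact}}\label{sec:exactproof}

The notation of this subsection is independent of that used for \eqref{eq:ex}. We write $\w=(\x,z)\in\R^2\times\R$.

{\bf Choice of constants.}
Let $C>0$. For the maximal rule, put $G_+=G_-=3C/2$. For backtracking, choose an integer $j\ge1$ with $\tau^{j-1}<\tau^{-1/2}-1$, and put
\[
G_-=C\tau^{-1/2},\qquad G_+=G_-\tau^{-j}+C/2 .
\]
In both cases $G_\pm>C$. Fix $C<2\beta$ so small that $\beta+(G_\pm-C)/2<1$. There are linearly independent $\bv_+,\bv_-\in\R^2$ with
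\[
\|\bv_\pm\|^2=\beta+(G_\pm-C)/2,\qquad\bv_+^T\bv_-=\beta-C/2,
\]
because this Gram matrix is positive definite. After an orthogonal transformation, we may assume that $\bv_\pm=(-c,k_\pm)$ with $c>0$ and $k_+>k_-$. Choose $h_\pm>0$ so that $\bar\g_\pm=(\bv_\pm,\pm h_\pm)$ are unit vectors. For each sign $s$,
\begin{equation}\label{eq:CG}
2\beta-2\bv_s^T\bv_{-s}=C,\qquad2\bv_s^T(\bv_s-\bv_{-s})=G_s .
\end{equation}

We next fix a small $\eta>0$, then a large perfect square $R\ge1/\eta$, and finally a large multiple $n$ of $2\sqrt R$. Constants in $O(\cdot)$ depend only on $\beta$ and $\tau$. Constants in $O'(\cdot)$ may also depend on $\eta$ and $R$, and $o(1)$ refers to $n\to\infty$.

{\bf The data.}
The loss is $f(\w)=\sum_i\ell(\ba_i^T\w)$. Its first $n+2$ vectors are $n(\frac12+R^{-1/2})$ copies of $-\frac Rn\be_1$, $n(\frac12-R^{-1/2})$ copies of $\frac Rn\be_1$, and $\pm\frac R2\be_2$. They contribute a function $F(\x)$. With $u_1=Rx_1/n$ and $u_2=Rx_2/2$, its gradient is
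\[
\y:=\nabla F(\x)=R\big(\sigma(u_1)-\tfrac12-R^{-1/2},\ \sigma(u_2)-\tfrac12\big).
\]
The remaining four vectors are
\[
\ba_+=(0,k_+,h_+),\qquad\ba_-=(0,k_-,-h_-),\qquad\ba_0=(0,0,\xi)\ \text{ with }\xi=\eta^5,
\]
and a vector $\ba_*$ chosen below. The vectors positively span $\R^3$, so $f$ is coercive and its Hessian is positive definite.

{\bf The first iteration.}
We choose $\ba_*$ so that the Newton step from the origin lands at the point $\w_1=(\x,\theta\sqrt n)$ with $\nabla F(\x)=(-c,\eta^2)$. The constant $\theta>0$ is fixed below. Let $\tilde f$ be the loss without $\ba_*$, and let $\br=\nabla\tilde f(0)+\nabla^2\tilde f(0)\w_1$.

At $\w_1$ we have $\sigma(u_1)-\frac12=R^{-1/2}-c/R$. Since $\sigma(u)-\frac12=u/4+O(|u|^3)$, it follows that $u_1>0$ and
\[
r_1=Ru_1/4-\sqrt R=-c+O(R^{-1/2})<0 .
\]
So $r_1x_1=-\Lambda n$, where $\Lambda>0$ depends on neither $n$ nor $\theta$. Put $\mathbf d=\frac14(h_+\ba_+-h_-\ba_-+\xi\ba_0)$. Then $\|\mathbf d\|=O(1)$, $d_3\ge h_+^2/4$, and
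\[
\br=\theta\sqrt n\,\mathbf d+O'(1),\qquad\br^T\w_1=-(\Lambda-\theta^2d_3)n+O'(\sqrt n).
\]
Define $\theta>0$ by $2\theta=\eta^4\sqrt{\Lambda-\theta^2d_3}$. The equation $1+\mu/2+\mu^2\br^T\w_1/4=0$ then has a positive root $\mu=(\eta^4+o(1))/(\theta\sqrt n)$. Set $\ba_*=\mu\br$. This gives
\[
\nabla f(0)+\nabla^2f(0)\w_1=\br+\big(\tfrac12+\tfrac14\ba_*^T\w_1\big)\ba_*=0,
\]
so the Newton direction at the origin is $\w_1$. Moreover,
\begin{equation}\label{eq:astar}
\ba_*=\eta^4\mathbf d+o(1),\qquad\ba_*^T\be_1=O'(n^{-1/2}),\qquad\ba_*^T\w_1=-(4\eta^{-4}+o(1))\,\theta\sqrt n .
\end{equation}
We have $\|\nabla f(0)\|\ge\sqrt R-1$ and $\|\nabla f(\w_1)\|=O(1)$. Since $\beta<1/2$ and $R$ is large, the unit step satisfies \eqref{eq:armijo} strictly. By continuity, every start close enough to the origin also takes a unit step and lands close to $\w_1$.

{\bf Admissible points.}
The limits of $\nabla f$ as $z\to\pm\infty$ are
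\[
\g_+(\y)=(\y,0)+\ba_++\ba_0+\ba_*,\qquad\g_-(\y)=(\y,0)+\ba_- .
\]
Define the \emph{gap} $D_s(\y)=\|\g_s(\y)\|^2-\|\g_{-s}(\y)\|^2$. It is affine in $\y$, with gradient $2(\bv_s-\bv_{-s})+O(\eta)$. Let $\bar\y=(-c,0)$. If $\|\y-\bar\y\|\le\eta$, then $\g_\pm(\y)=\bar\g_\pm+O(\eta)$ and $u_1,u_2=O(R^{-1/2})$. Call $\w$ \emph{admissible on side $s$} if, with $D=D_s(\y)$,
\begin{enumerate}
\item[(A1)] $sz\ge\theta\sqrt n/2$, and $|\ba_i^T\w|\ge2\xi|z|$ for $i\in\{+,-,*\}$;
\item[(A2)] $\|\y-\bar\y\|\le\eta$ and $1/|z|\le D\le\eta$;
\item[(A3)] $\|\nabla f(\w)-\g_s(\y)\|\le\eta D$.
\end{enumerate}
At $\w_1$, \eqref{eq:astar} gives $D_+=2(k_+-k_-)\eta^2+O(\eta^4)$ and $\nabla f-\g_+=-\ba_*+o(1)=O(\eta^4)$. Condition (A1) holds strictly. Thus every point close enough to $\w_1$ is admissible on side $+$, with $D=O(\eta^2)$ and $\y-\bar\y=O(\eta^2)$.

Call a point \emph{far} if $|u_1|,|u_2|\le1$ and $|z|\ge n$. At a far point, \eqref{eq:astar} gives $\ba_i^T\w=(\ba_i^T\be_3)z+O'(\sqrt n)$ for $i\in\{+,-,*\}$. These three coefficients of $z$ are at least $3\xi$ in absolute value, and the one for $\ba_*$ is positive. So a far point satisfies (A1) with $s=\sgn z$, and
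\begin{equation}\label{eq:far}
\nabla f(\w)=\g_s(\y)+O(e^{-\xi|z|}).
\end{equation}
In particular, a far point that satisfies (A2) is admissible.

{\bf One iteration from an admissible point.}
Let $\w$ be admissible on side $s$, with Newton direction $\p$. By (A1), the Hessian is $\mathbf H_0+\mathbf E$, where
\[
\mathbf H_0=\diag\big(\nabla^2F(\x),\ \xi^2\sigma'(\xi z)\big),\qquad\|\mathbf E\|_2=O(e^{-2\xi|z|}).
\]
Here $\nabla^2F\succeq\I/n$ and $\frac14e^{-\xi|z|}\le\sigma'(\xi z)\le e^{-\xi|z|}$. Hence $\|\mathbf E\mathbf H_0^{-1}\|_2=o(1)$, uniformly over admissible points, and
\[
\mathbf H_0\p=-(\I+\mathbf E\mathbf H_0^{-1})^{-1}\nabla f(\w)=-\bar\g_s+O(\eta).
\]
By the first two coordinates of this equation, a step $\alpha\le1$ changes $u_1$ and $u_2$ by $O(\alpha/R)$. Taylor's theorem then gives
\begin{equation}\label{eq:ymove}
\y(\alpha)=\y-\alpha\bv_s+O(\eta\alpha+\alpha^2/R)=\y-\alpha\bv_s+O(\eta\alpha).
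\end{equation}
The third coordinate gives $-sp_3\ge e^{\xi|z|}$. So for $\alpha\in[\eta D,1]$, using $D\ge1/|z|$,
\begin{equation}\label{eq:zmove}
-sz(\alpha)\ge\eta e^{\xi|z|}/|z|-|z|\ge e^{\xi|z|/2}\ge\max\{n,|z|^2\}.
\end{equation}
These trial points are far and lie on side $-s$. By \eqref{eq:far}, their gradients are $\g_{-s}(\y(\alpha))+O(\eta D)$. Together with (A3), \eqref{eq:CG} and \eqref{eq:ymove}, this yields, for all $\alpha\in[\eta D,1]$,
\[
\|\nabla f(\w+\alpha\p)\|^2-(1-2\alpha\beta)\|\nabla f(\w)\|^2=-D+C\alpha+\|\bv_s\|^2\alpha^2+O(\eta\alpha+\eta D).
\]
Since $D\le\eta$, there is a constant $c_1=c_1(\beta,\tau)$ such that
\begin{equation}\label{eq:window}
\begin{aligned}
&\text{every }\alpha\in[\eta D,\ (1-c_1\eta)D/C]\text{ is accepted, and}\\
&\text{every }\alpha\in[(1+c_1\eta)D/C,\ 1]\text{ is rejected.}
\end{aligned}
\end{equation}
Under either rule, the chosen step therefore satisfies $\eta D\le\alpha=O(D)$. The next iterate is far and lies on side $-s$. By \eqref{eq:CG} and \eqref{eq:ymove}, its gap is
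\begin{equation}\label{eq:gap}
D'=-D_s(\y(\alpha))=G_s\alpha-D+O(\eta D).
\end{equation}

{\bf The gap stays positive and decays.}
Under the maximal rule, \eqref{eq:window} gives $\alpha=(1+O(\eta))D/C$. Hence $D'=(\frac12+O(\eta))D$.

Under backtracking, consider two consecutive iterations from admissible points, the first on side $+$ with gap $D$ and step $\alpha$. By \eqref{eq:window},
\[
1-O(\eta)\le\frac{D}{C\alpha}\le\frac1\tau+O(\eta).
\]
By \eqref{eq:gap} and the definition of $G_+$, for small $\eta$,
\[
\frac{D'}{C\tau^{-j}\alpha}=\tau^{-1/2}+\tau^j\Big(\frac12-\frac D{C\alpha}\Big)+O(\eta)\ \in\ \big[\tau^{-1/2}-\tau^{j-1},\ \tau^{-1/2}\big].
\]
This estimate uses only the admissibility of the first point, and it shows that $D'$ is positive and comparable to $D$. By the choice of $j$, the interval on the right lies strictly inside $(1,1/\tau)$. So \eqref{eq:window} forces the second step to be exactly $\tau^{-j}\alpha$. The gap after it is
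\[
D''=G_-\tau^{-j}\alpha-D'+O(\eta D)=D-\tfrac12C\alpha+O(\eta D)\ \in\ \big[D/3,\ (1-\tau/3)D\big].
\]

We now close the induction. Suppose that iterates $1,\dots,t$ are admissible, and write $D_i$ for the gap at iterate $i$. Under either rule, there are constants $c_2>0$ and $\rho<1$, depending only on $\beta$ and $\tau$, such that
\[
D_{t+1}\ge c_2D_t\qquad\text{and}\qquad D_i=O(\rho^i\eta^2)\quad\text{for }i\le t+1 .
\]
The steps $\alpha_1,\dots,\alpha_t$ therefore sum to $O(\eta^2)$, and \eqref{eq:ymove} gives $\y_{t+1}-\bar\y=O(\eta^2)$. By \eqref{eq:zmove}, $|z_{t+1}|\ge|z_t|^2\ge|z_t|/c_2\ge1/D_{t+1}$. So iterate $t+1$ is far and satisfies (A2), and it is admissible.

All iterates from $t=1$ on are thus admissible, which gives $\|\nabla f(\w_t)\|=1+O(\eta)$. By \eqref{eq:zmove}, $|z_t|\to\infty$. Since $f$ is coercive, $f(\w_t)\to\infty$.\qed

\section{Conclusions}

The guarantee for OverSketched Newton on weakly convex functions does not extend to unregularized softmax regression. With the step-size rule of \cite{osn}, sketches of any dimension $m\to\infty$ with $m=o(n/\log^2n)$ fail on a two-feature problem that the exact method solves quickly. On suitable three-feature problems, the exact method diverges too. In both cases the gradient norm decreases while the loss grows. Requiring that steps not increase the loss would exclude this escape.

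For OverSketch itself, we proved a tower-type lower bound and not permanent divergence. Its distribution is discrete, so degenerate draws eventually occur, and our argument does not control their effect indefinitely. Whether OverSketched Newton diverges on \eqref{eq:ex} with probability tending to one remains open.

\end{document}
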